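# Minimal Structurally Controllable Systems with Dependent Parameters Can Have Superlinear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structurally controllable matrix pair with $n$ states and independent entries stays structurally controllable when all but $2n-1$ suitably chosen parameters are set to zero. The same is true of the binary rank-one parameterizations of Liu and Morse. This paper shows that no linear bound survives when states are allowed to share self-loop weights. If $r\ge1$ such weights, shared by $\rho$ states in all, are added to a binary rank-one parameterization, then $(r+1)n+r+\rho/r$ parameters always suffice. For $r=o(n^{1/5})$ and $\rho=o(n)$, single-input examples show that the leading term cannot be improved. The same construction gives pairs with $\Omega(n^{6/5})$ parameters, none of which can be set to zero. If each shared weight occurs in only two diagonal entries, $\Omega(n^{7/6})$ parameters can still be needed. In these examples every other parameter occupies a single entry, and for such pairs $O(n^{3/2})$ parameters always suffice.

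## I. Introduction

Lin's theorem [1] and its multi-input versions [2], [3] do more than decide structural controllability. They exhibit a small reason for it, namely a spanning union of cactus graphs with fewer than $2n$ arcs. However dense the network is, all other arcs can be discarded. In particular, a network has fewer than $2n$ arcs whose individual failure destroys controllability.

The entries of a physical model are often dependent, and algebraic tests for this case were developed in [4]–[6]. Liu and Morse [7] recovered a graphical characterization for pairs in which each parameter multiplies a binary matrix of rank one. Their theorem keeps the cactus graphs and adds a condition on multi-colored subgraphs. It implies that $2n-1$ parameters still suffice (Proposition 2 below). We ask how far this conclusion extends beyond rank one.

A simple dependence of higher rank arises when a network contains identical components. Two first-order lags with the same time constant, driven in parallel, give

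$$A=\begin{bmatrix}\tau&0\\0&\tau\end{bmatrix},\qquad B=\begin{bmatrix}p_1\\p_2\end{bmatrix}.$$

This pair is irreducible and $[A\ \ B]$ has generic rank two, yet it is never controllable. An arc from one state to the other repairs it. We show that, in large networks, the number of arcs needed for such repairs can be far larger than the number of states.

The effect of self-loops on the number of *inputs* was studied in [8] for independent weights and in [9] for classes of equal weights. Algorithms for choosing few links between subsystems with fixed dynamics appear in [10]. To our knowledge, no superlinear lower bound on the size of a minimal structurally controllable, linearly parameterized pair was known.

Our examples use lattice directions in convex position. This idea comes from lower bounds for shortcut sets, distance preservers and reachability preservers [11]–[13], and the layered graph behind Theorem 2 is a standard construction from that literature. We add two things. One is a way to make a single input demand many different families of disjoint paths. The other is the use of families that each fill the whole graph, which raises the exponent from $7/6$ to $6/5$ and gives the exact leading constant.

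### A. Parameterization with Tied Self-Loops

We consider pairs $(A_{n\times n},B_{n\times m})$ of the form

$$[A\ \ B]=\sum_{k=1}^{q}g_kp_kh_k+\sum_{i=1}^{r}\tau_i\,[D_i\ \ 0].\tag{1}$$

The $p_k$ and $\tau_i$ are algebraically independent parameters. The columns $g_k\in\{0,1\}^n$ and the rows $h_k=[h_{k1}\ \ h_{k2}]\in\{0,1\}^{1\times(n+m)}$ are nonzero. Each $D_i$ is the diagonal indicator matrix of a nonempty set $\mathcal C_i$ of states, called a *class*, and the classes are disjoint. A state in a class is *tied*. Write $\rho_i=|\mathcal C_i|$ and $\rho=\sum_i\rho_i$.

The case $r=0$ is the binary parameterization of [7]. Following [7], we say that (1) satisfies the *unitary assumption* if all $g_k$ and $h_k$ are unit vectors. Then each $p_k$ occupies one entry, and the only dependence is the equality of self-loop weights within a class.

### B. Critical Parameters

The pair is *structurally controllable* if it is controllable for some real value of $(p,\tau)$. For such a pair, let $\kappa(A,B)$ be the least number of nonzero entries in a vector $(p,\tau)$ that makes it controllable. Thus $\kappa$ is the size of the smallest part of the system that is structurally controllable on all $n$ states.

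A parameter is *critical* if setting it to zero destroys structural controllability. The pair is *minimal* if it is structurally controllable and all its parameters are critical. In that case $\kappa=q+r$.

### C. Problem Formulation and Organization

The problem is to determine how large $\kappa$ can be. Section II gives the definitions and a controllability criterion. Section III states the bounds, and Section IV proves them.

## II. Preliminaries

### A. Terminology

The *graph* of (1) has $n$ state vertices and $m$ input vertices, which index the columns of $[A\ \ B]$. The states also index the rows. There is an arc of color $k$ from $y$ to $x$ when entry $(x,y)$ of $g_kh_k$ is nonzero. Each state in $\mathcal C_i$ also has a self-loop of weight $\tau_i$. The pair is *irreducible* if every state can be reached from an input vertex.

For a set $\mathcal S$ of colors, $(A_{\mathcal S},B_{\mathcal S})$ is obtained by setting $p_k=0$ for $k\notin\mathcal S$. It is again of the form (1).

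### B. Graphical Concepts

A *linkage* in a directed graph is a set of vertex-disjoint directed paths, where paths of length zero are allowed. A linkage is *unique* if no other linkage has the same set of first vertices and the same set of last vertices. The competing linkage is allowed to pair these vertices differently.

An *$(r,\sigma)$-scheme* is an acyclic directed graph $\mathbb D$ together with unique linkages $\mathcal P_1,\dots,\mathcal P_r$, each having exactly $\sigma$ paths, such that every vertex and every arc of $\mathbb D$ belongs to some $\mathcal P_i$.

### C. Algebraic Concepts

The generic rank, written $\operatorname{grk}$, is the rank over the field $\mathbb R(p,\tau)$. Put $\lambda_0=0$ and $\lambda_i=\tau_i$ for $1\le i\le r$, and let

$$M_i=[A-\lambda_iI\ \ \ B].$$

**Proposition 1.** *A pair of the form (1) is structurally controllable if and only if it is irreducible and $\operatorname{grk}M_i=n$ for $i=0,1,\dots,r$.*

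For $r=0$ this is the equivalence of (i) and (ii) in Theorem 1 of [7]. The general case is a variant of the criterion of Corfmat and Morse [4] for parameterizations with constant terms, and the same ranks appear in [9]. We include a short proof for completeness.

## III. Main Result

The benchmark is the following consequence of [7].

**Proposition 2.** *If $r=0$, every structurally controllable pair of the form (1) has $\kappa\le2n-1$, and equality can occur.*

For an arbitrary linear parameterization, the obvious bound is $n(n+1)/2$. Indeed, the controllability matrix has a nonzero $n\times n$ minor of at most this degree, and one can keep only the parameters in one of its monomials.

Our main result shows that each shared weight can cost almost $n$ further parameters.

**Theorem 1.** *For all integers $r\ge1$ and $n\ge36r^5$, there is a minimal single-input pair of the form (1), satisfying the unitary assumption, with $n$ states, $r$ classes and $\rho\le4r^{5/2}\sqrt n$, for which*

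$$\kappa\ \ge\ (r+1)\bigl(\sqrt n-6r^{5/2}\bigr)^2 .$$

**Corollary 1.** *Let $n\ge144$ and $4\sqrt n\le t\le n/3$. There is a minimal single-input pair of the form (1), satisfying the unitary assumption, with $n$ states, at most $t$ of them tied, and*

$$\kappa\ge n^{4/5}t^{2/5}/7 .$$

*In particular, $\kappa\ge n^{6/5}/11$ is attained.*

Thus tying $n^{1/2+\varepsilon}$ self-loops can already force superlinear size, for any fixed $0<\varepsilon<1/2$. If the ties are removed, the same graph needs at most $2n-1$ parameters. Consequently the cactus graphs cannot be replaced, for the class (1), by any family of structurally controllable subgraphs with $O(n)$ colors.

The classes in Theorem 1 are large. The next theorem shows that rank two is enough for superlinear growth.

**Theorem 2.** *For every $n\ge11$, there is a minimal single-input pair of the form (1), satisfying the unitary assumption, with $n$ states and exactly two states in each class, for which*

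$$\kappa\ \ge\ \bigl\lfloor (n/11)^{1/6}\bigr\rfloor^{7}.$$

*Its graph has no cycles other than self-loops.*

These examples also apply to the model of [4], which allows constant terms. Fix $\tau$ at a value $\tau^*$ occurring in a controllable realization. The result is a Lin pattern plus a constant diagonal matrix, and every $p_k$ is still critical. Substituting $\tau=p_0\tau^*$ instead gives a linear parameterization in which only the single parameter $p_0$ has rank greater than one.

We next give two upper bounds, valid for any number of inputs.

**Theorem 3.** *If $r\ge1$, every structurally controllable pair of the form (1) has*

$$\kappa\le(r+1)n+r+\rho/r .$$

Theorems 1 and 3 immediately give the exact leading term.

**Corollary 2.** *Let $1\le r=o(n^{1/5})$. Among structurally controllable pairs of the form (1) with $n$ states, $r$ classes and $\rho\le4r^{5/2}\sqrt n$, the largest value of $\kappa$ is $(1+o(1))(r+1)n$.*

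The restriction on $\rho$ is unnecessary when $r\to\infty$. Under the unitary assumption, growth in proportion to $r$ cannot continue past $r$ of order $\sqrt n$.

**Theorem 4.** *Every structurally controllable pair of the form (1) that satisfies the unitary assumption has*

$$\kappa\le7n+4n\sqrt\rho\le11\,n^{3/2}.$$

For $n\ge144$, the largest $\kappa$ under the unitary assumption therefore lies between $n^{6/5}/11$ and $11n^{3/2}$. We do not determine the exponent.

## IV. Analysis

We first prove the criterion, then the lower bounds, and then the upper bounds.

### A. Proof of Proposition 1

Irreducibility is clearly necessary. The rank conditions are necessary by the Hautus test.

Conversely, assume these conditions and suppose the pair is not structurally controllable. Its controllable subspace over $\mathbb R(p,\tau)$ is then proper. Let $\varphi(\lambda)$ be a monic irreducible factor of the characteristic polynomial of the map that $A$ induces on the quotient by this subspace.

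Let $J$ be the $m\times n$ all-ones matrix, and put $A_z=A+zBJ$ for real $z$. Feedback does not change the induced map, so $\varphi$ divides

$$f_z=\det(\lambda I-A_z)$$

for every $z$. By Gauss's lemma, $\varphi$ and $f_z/\varphi$ are polynomials in $\lambda,p,\tau$.

Suppose first that $\varphi$ does not involve $p$. Setting $p=0$ shows that $\varphi$ divides $\det(\lambda I-\sum_i\tau_iD_i)$. Hence $\varphi=\lambda-\lambda_i$ for some $i\ge0$. Then $\lambda_i$ is an uncontrollable eigenvalue, which contradicts $\operatorname{grk}M_i=n$.

So $\varphi$ involves some $p_k$. The coefficient of $p_k$ in $A_z$ is $g_k\hat h_z$, where $\hat h_z=h_{k1}+zh_{k2}J$. This matrix has rank at most one, so $f_z$ has degree at most one in $p_k$. Therefore $f_z/\varphi$ does not involve $p_k$, and

$$-\frac{\partial\varphi/\partial p_k}{\varphi}=-\frac{\partial f_z/\partial p_k}{f_z}=\hat h_z(\lambda I-A_z)^{-1}g_k=\sum_{t\ge0}\lambda^{-t-1}\hat h_zA_z^tg_k .$$

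It follows that every $\hat h_zA_z^tg_k$ is independent of $z$.

Now set all parameters to one. Each $\hat h_zA_z^tg_k$ becomes a polynomial in $z$ with nonnegative coefficients. If $h_{k2}\ne0$, the coefficient of $z$ for $t=0$ is $h_{k2}Jg_k>0$. Otherwise some state in the support of $h_{k1}$ is reached from an input by a path with $t\ge1$ arcs. For this $t$, the coefficient of $z$ is at least $h_{k1}A^{t-1}BJg_k>0$. Either case is a contradiction. ∎

### B. Proofs of Theorem 1, Corollary 1 and Theorem 2

Three lemmas are used. Lemma 1 turns a scheme into a minimal pair, and Lemmas 2 and 3 supply the schemes.

Take an $(r,\sigma)$-scheme on $N$ vertices, and write $\mathcal P_i=\{P_{i1},\dots,P_{i\sigma}\}$. We build a pair with a single input vertex $v_1$. Its states are:

- the vertices of $\mathbb D$;
- states $a_{ij}$ and $b_{ij}$ for $1\le i\le r$ and $1\le j\le\sigma$;
- states $w_1,\dots,w_\sigma$ and $v_2,\dots,v_\sigma$;
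- any desired number of *spare* states.

The class $\mathcal C_i$ consists of the $2\sigma$ states $a_{ij},b_{ij}$. Each of the following arcs has its own parameter:

- the arcs of the path
$$\Pi_0=v_1\,w_1\,v_2\,w_2\cdots v_\sigma\,w_\sigma;$$
- the arcs of the paths
$$\Pi_i=v_1\,a_{i1}\,P_{i1}\,b_{i1}\,v_2\,a_{i2}\,P_{i2}\,b_{i2}\cdots v_\sigma\,a_{i\sigma}\,P_{i\sigma}\,b_{i\sigma},\qquad 1\le i\le r;$$
- a self-loop at each vertex of $\mathbb D$ and at each spare state;
- an arc from $v_1$ to each spare state.

An arc lying on several of these paths is included once. The pair satisfies the unitary assumption. It has $\rho=2r\sigma$, and it has $N+2r\sigma+2\sigma-1$ states besides the spare ones.

**Lemma 1.** *This pair is minimal.*

**Proof of Lemma 1:** Every state is spare or lies on some $\Pi_i$, so the pair is irreducible.

A *cover* of $M_i$ is an injective map $\pi$ from rows to columns such that no entry $(x,\pi(x))$ is identically zero. Covers index the nonzero terms in the expansions of the $n\times n$ minors.

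The diagonal entries of $M_0$ vanish exactly at the states $w_j$ and $v_j$. For $i\ge1$, those of $M_i$ vanish exactly on $\mathcal C_i$. In each case these states lie on $\Pi_i$. So we obtain a cover $\pi_i$ by sending each state on $\Pi_i$ to its predecessor and every other state to itself.

We claim that $\pi_i$ is the only cover of $M_i$. Let $\pi$ be a cover, and call a state $x$ *moved* if $\pi(x)\ne x$. If $x$ is moved and $\pi(x)$ is a state, then $\pi(x)$ is moved, by injectivity. Since $\mathbb D$ is acyclic, this has the following consequence.

> $(*)$ Starting from a moved vertex of $\mathbb D$ or a moved $b_{kj}$, iteration of $\pi$ runs backward through $\mathbb D$ and reaches a moved state of the form $a_{k'j'}$.

*Case $i=0$.* Row $w_j$ has only one nonzero entry, so $\pi(w_j)=v_j$. The columns $v_j$ are now taken, so no $a_{kj}$ and no spare state is moved. By $(*)$, no vertex of $\mathbb D$ and no $b_{kj}$ is moved. The only column left for row $v_{j+1}$ is $w_j$. Hence $\pi=\pi_0$.

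*Case $i\ge1$.* Row $a_{ij}$ has only one nonzero entry, so $\pi(a_{ij})=v_j$. Hence no $w_j$, no spare state, and no $a_{kj}$ with $k\ne i$ is moved.

Each $b_{ij}$ is moved, because its diagonal entry vanishes. Apply $(*)$ to these $\sigma$ states. Each resulting sequence contains no $b$-state after its first term, so by injectivity the sequences are disjoint. They therefore end at the $\sigma$ different states $a_{i1},\dots,a_{i\sigma}$.

The parts of these sequences in $\mathbb D$, read in reverse, form a linkage with the same first and last vertices as $\mathcal P_i$. By uniqueness, this linkage is $\mathcal P_i$.

Any further moved vertex of $\mathbb D$, or any moved $b_{kj}$ with $k\ne i$, would start another sequence disjoint from these. No moved $a$-state is left for it to reach, so there is none. The only column left for row $v_{j+1}$ is now $b_{ij}$. Hence $\pi=\pi_i$, and the claim is proved.

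It follows that $M_i$ has exactly one nonzero $n\times n$ minor, namely

$$\pm\prod_x (M_i)_{x,\pi_i(x)}.\tag{2}$$

By Proposition 1, the pair is structurally controllable.

The parameter of any arc on $\Pi_i$ is a factor of (2) for that $i$. Every self-loop parameter, including each $\tau_k$, is a factor of (2) for $i=0$. Setting any of these parameters to zero therefore violates the Hautus test for all values of the others. The remaining parameters belong to the arcs from $v_1$ to the spare states, and these are needed for irreducibility. ∎

Both schemes below use the directions $u_k=(k,k^2)$ and one elementary fact. If $k_1,\dots,k_L$ and $i$ are integers, then

$$\sum_{t=1}^{L}u_{k_t}=L\,u_i\quad\Longrightarrow\quad k_1=\dots=k_L=i.\tag{3}$$

Indeed, the two coordinates of the hypothesis give $\sum_t(k_t-i)^2=0$.

**Lemma 2.** *Let $r,R\ge1$ be integers and put $\sigma=2r^3R$. There is an $(r,\sigma)$-scheme with at most $r^3R^2+r\sigma$ vertices in which the linkages are pairwise arc-disjoint and $r^3R^2$ vertices belong to all $r$ linkages.*

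**Proof of Lemma 2:** Let

$$\mathcal X=\{1,\dots,rR\}\times\{1,\dots,r^2R\}.$$

Draw an arc from $x$ to $x+u_k$ whenever $1\le k\le r$ and both points lie in $\mathcal X$. The first coordinate increases along arcs, so the graph is acyclic.

Let $\mathcal P_i$ consist of the maximal paths in direction $u_i$. These paths partition $\mathcal X$. Let $\mathcal F$ and $\mathcal L$ be their sets of first and last vertices. Since $x\in\mathcal L$ exactly when $x+u_i\notin\mathcal X$,

$$|\mathcal P_i|=|\mathcal L|\le i\,r^2R+i^2\,rR\le\sigma .$$

To prove uniqueness, let $\mathcal Q$ be any linkage with first vertices $\mathcal F$ and last vertices $\mathcal L$. For $x\in\mathcal X\setminus\mathcal L$, let $f(x)$ be the successor of $x$ if $x$ lies on $\mathcal Q$, and let $f(x)=x$ otherwise. Then $f$ is a bijection from $\mathcal X\setminus\mathcal L$ onto $\mathcal X\setminus\mathcal F$, and $f(x)-x\in\{u_0,\dots,u_r\}$.

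Translation by $u_i$ is a bijection between the same two sets. Therefore

$$\sum_{x\in\mathcal X\setminus\mathcal L}\bigl(f(x)-x\bigr)=|\mathcal X\setminus\mathcal L|\,u_i .$$

By (3), $f(x)=x+u_i$ for every $x$. Hence $\mathcal Q=\mathcal P_i$.

Finally, for each $i$, add $\sigma-|\mathcal P_i|$ new isolated vertices to the graph, and put them in $\mathcal P_i$ as paths of length zero. This preserves uniqueness. ∎

**Proof of Theorem 1:** Put $R=\lfloor\sqrt{n/r^3}\rfloor-5r$. Since $n\ge36r^5$, we have $R\ge1$. Apply Lemma 1 to the scheme of Lemma 2. The number of states other than spare ones is at most

$$r^3R^2+5r\sigma=r^3R^2+10r^4R\le r^3(R+5r)^2\le n .$$

Add spare states to make the total $n$. The number of tied states is

$$\rho=4r^4R\le4r^{5/2}\sqrt n .$$

Each point $x\in\mathcal X$ has a self-loop and an incoming arc on each of $\Pi_1,\dots,\Pi_r$. The arc on $\Pi_i$ comes from $x-u_i$ or from some $a_{ij}$, so these $r+1$ arcs are distinct. Since the pair is minimal and $R\ge\sqrt{n/r^3}-6r\ge0$,

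$$\kappa\ge(r+1)r^3R^2\ge(r+1)\bigl(\sqrt n-6r^{5/2}\bigr)^2 .\qquad∎$$

**Proof of Corollary 1:** Take $r=\lfloor(t/(4\sqrt n))^{2/5}\rfloor\ge1$. Then $4r^{5/2}\sqrt n\le t$ and $6r^{5/2}\le\sqrt n/2$. Theorem 1 applies and gives

$$\kappa\ge\frac{(r+1)n}{4}\ge4^{-7/5}n^{4/5}t^{2/5}.$$

The stated bounds follow from $4^{7/5}<7$ and, for $t=n/3$, from $7\cdot3^{2/5}<11$. ∎

The next lemma is the layered construction credited in the introduction to [11]–[13].

**Lemma 3.** *For every integer $\ell\ge1$, there is an $(\ell^6,1)$-scheme with at most $8\ell^6$ vertices and exactly $\ell^7$ arcs.*

**Proof of Lemma 3:** For each $x\in\{1,\dots,\ell^2\}\times\{1,\dots,\ell^3\}$ and each $i\in\{1,\dots,\ell\}$, take the path with vertices

$$(t,\ x+tu_i),\qquad t=0,1,\dots,\ell .$$

Let $\mathbb D$ be the union of these $\ell^6$ paths. It is acyclic and has at most $(\ell+1)(2\ell^2)(2\ell^3)\le8\ell^6$ vertices.

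An arc determines $t$, $i$ and $x$, so the paths are arc-disjoint and there are $\ell^7$ arcs. Any path from $(0,x)$ to $(\ell,x+\ell u_i)$ has $\ell$ arcs. By (3), all of them have direction $u_i$. Thus each chosen path is a unique linkage. ∎

**Proof of Theorem 2:** Take $\ell=\lfloor(n/11)^{1/6}\rfloor$ and apply Lemma 1 to the scheme of Lemma 3. There are at most $8\ell^6+2\ell^6+1\le n$ states before spare ones are added. Since $\sigma=1$, each class has two states and the graph has no cycles other than self-loops. The pair is minimal, so $\kappa\ge\ell^7$. ∎

### C. Proofs of Proposition 2 and Theorem 3

We use the following observation repeatedly. A nonzero minor of order $d$ of $M_i$ has degree at most $d$. It remains nonzero when we keep only the colors in one of its monomials. Hence each rank condition in Proposition 1 can be secured by at most $n$ colors. Keeping additional colors cannot destroy a generic rank condition or irreducibility.

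**Proof of Proposition 2:** The matrix $B$ has a nonzero column. Extend it to a column basis of $[A\ \ B]$, and keep the colors in one monomial of the corresponding minor. There are at most $n$ of them. One of them occurs in $B$, so at least one state is reachable using these colors.

While some state is unreachable, irreducibility lets us add one color that makes a new state reachable. At most $n-1$ additions are needed, and Proposition 1 gives $\kappa\le2n-1$.

For equality, take $A=\operatorname{diag}(0,p_2,\dots,p_n)$ and a single input column containing $n$ further parameters. This pair is minimal. ∎

For Theorem 3, we show that irreducibility costs little once a class is present.

**Lemma 4.** *Let (1) be structurally controllable and let $1\le i\le r$. There is a set $\mathcal S$ of at most $n+\rho_i$ colors such that $(A_{\mathcal S},B_{\mathcal S})$ is irreducible and $\operatorname{grk}[A_{\mathcal S}-\tau_iI\ \ B_{\mathcal S}]=n$.*

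**Proof of Lemma 4:** Choose an inclusion-minimal set $\mathcal T$ of colors satisfying the rank condition. Let $\mathcal W_0$ be the set of states reachable using $\mathcal T$. Add colors one at a time, each making a new state reachable, until all states are reachable. Suppose this takes $t$ steps, and let $\mathcal W_j$ be the nonempty set of states that become reachable at step $j$.

No arc with color in $\mathcal T$ leads from an input or from $\mathcal W_j$ to a later set $\mathcal W_{j'}$. Thus $[A_{\mathcal T}-\tau_iI\ \ B_{\mathcal T}]$ is block triangular. Its first diagonal block has rows $\mathcal W_0$, and its columns are $\mathcal W_0$ together with the inputs. The other diagonal blocks are square and are indexed by $\mathcal W_1,\dots,\mathcal W_t$. Eliminating the square blocks from last to first shows that the matrix has full row rank exactly when every diagonal block does.

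For block $j$, at most $|\mathcal W_j|$ colors of $\mathcal T$ suffice for full generic row rank. If $j\ge1$ and $\mathcal W_j\cap\mathcal C_i=\emptyset$, no colors are needed, since the block is diagonal and nonsingular at $p=0$. By minimality, the colors chosen for the blocks make up all of $\mathcal T$.

Now count the color added at step $j\ge1$ together with the colors chosen for block $j$. Their number is at most $|\mathcal W_j|+1$ if $\mathcal W_j$ meets $\mathcal C_i$. Otherwise it is $1\le|\mathcal W_j|$. At most $\rho_i$ of the sets $\mathcal W_j$ meet $\mathcal C_i$, so $|\mathcal T|+t\le n+\rho_i$. ∎

**Proof of Theorem 3:** Apply Lemma 4 to a smallest class, which has at most $\rho/r$ states. Keep at most $n$ more colors for each of the other $r$ rank conditions, and keep $\tau_1,\dots,\tau_r$. By Proposition 1, the resulting pair is structurally controllable. ∎

### D. Proof of Theorem 4

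By Proposition 2, we may assume $r\ge1$. We may also assume that no two of the $p_k$ occupy the same entry, since one of them could be discarded. Keep the following parameters:

- all the $\tau_i$;
- the at most $n$ parameters $p_k$ on the diagonal of $A$;
- at most $n$ colors for irreducibility;
- at most $n$ colors for the condition $\operatorname{grk}M_0=n$.

It remains to secure $\operatorname{grk}M_i=n$ for $i\ge1$.

Regard the entries of $[A\ \ B]$ as edges of a bipartite graph between rows and columns. Let $\mathcal I$ be the matching formed by the $n$ diagonal positions of $A$. Let $\mathcal Z_i\subseteq\mathcal I$ be the diagonal positions at which $M_i$ vanishes, so that $|\mathcal Z_i|\le\rho_i$. For a set $\mathcal E$ of nonzero off-diagonal entries, let $\mathbb B_i(\mathcal E)$ be the graph with edge set $\mathcal E\cup(\mathcal I\setminus\mathcal Z_i)$.

Call a matching *full* if it covers every row. A full matching is determined by its off-diagonal edges, and these carry distinct parameters that do not occur on the diagonal. So different full matchings cannot cancel in a minor. Therefore the rank condition for $M_i$ holds with the off-diagonal entries $\mathcal E$ exactly when $\mathbb B_i(\mathcal E)$ has a full matching.

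Choose an inclusion-minimal $\mathcal E$ for which every $\mathbb B_i(\mathcal E)$, $1\le i\le r$, has a full matching $\mathcal N_i$. By minimality, each $e\in\mathcal E$ has an index $i(e)$ such that $e$ lies in every full matching of $\mathbb B_{i(e)}(\mathcal E)$. In particular, $e\in\mathcal N_{i(e)}$.

We may assume that every component of the symmetric difference $\mathcal N_i\triangle\mathcal I$ contains an edge of $\mathcal Z_i$, because any other component can be switched back to $\mathcal I$. Each component is an alternating cycle or an alternating path of even length, and so contains at most one input column. Hence at most $\rho$ edges of $\mathcal E$ meet input columns.

The other edges are counted by means of small cuts.

**Lemma 5.** *Every nonempty $\mathcal E'\subseteq\mathcal E$ contains an edge $e=xy$ for which there is a vertex set $\mathcal Q$, with $x\in\mathcal Q$ and $y\notin\mathcal Q$, having the following property. At most $\rho$ other edges of $\mathcal E'$ have exactly one end in $\mathcal Q$, and none of them is incident with $x$ or $y$.*

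**Proof of Lemma 5:** Choose $e\in\mathcal E'$ with $\rho_{i(e)}$ as small as possible. Put $i=i(e)$, and let $x$ be the row of $e$ and $y$ its column.

By Hall's theorem, some row set $\mathcal X$ has a neighborhood $\mathcal Y$ in $\mathbb B_i(\mathcal E)-e$ with $|\mathcal Y|<|\mathcal X|$. The matching $\mathcal N_i$ shows that $x\in\mathcal X$ and that $\mathcal X\setminus\{x\}$ is matched onto $\mathcal Y$. Hence $|\mathcal Y|=|\mathcal X|-1$ and $y\notin\mathcal Y$.

Put $\mathcal Q=\mathcal X\cup\mathcal Y$. Apart from $e$, every edge of $\mathcal E$ crossing this cut joins a column in $\mathcal Y$ to a row outside $\mathcal X$. Such an edge is incident with neither $x$ nor $y$.

Consider any of the matchings $\mathcal N_k$. Each of its edges at a row of $\mathcal X$ ends in $\mathcal Y$, unless that edge is $e$ or belongs to $\mathcal Z_i$. So $\mathcal N_k$ matches at least

$$|\mathcal X|-1-\rho_i=|\mathcal Y|-\rho_i$$

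columns of $\mathcal Y$ into $\mathcal X$. At most $\rho_i$ of its edges can therefore join $\mathcal Y$ to rows outside $\mathcal X$.

The set $\mathcal E'$ is covered by the matchings $\mathcal N_k$ with $k\in\mathcal K=\{i(f):f\in\mathcal E'\}$. By the choice of $e$, the number of crossing edges other than $e$ is at most

$$|\mathcal K|\rho_i\le\sum_{k\in\mathcal K}\rho_k\le\rho .\qquad∎$$

The induction in the next lemma is modeled on Mader's argument for highly connected subgraphs [14].

**Lemma 6.** *Let $d=\lceil\sqrt{2\rho+2}\,\rceil$. Any graph with $\nu\ge d$ vertices and with edge set contained in $\mathcal E$ has at most $d\nu-d^2/2$ edges.*

**Proof of Lemma 6:** Use induction on $\nu$. For $\nu=d$, there are at most $d^2/2$ edges.

Let $\nu>d$. If some vertex has degree at most $d$, delete it and apply the induction hypothesis.

Otherwise apply Lemma 5 to the edge set of the graph. Both $x$ and $y$ have at least $d$ neighbors on their own side of the cut, so the induction hypothesis applies to both sides. The total number of edges is at most

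$$d\nu-d^2+\rho+1\le d\nu-d^2/2 .\qquad∎$$

**Proof of Theorem 4:** Apply Lemma 6 to the $n$ rows and the $n$ state columns, noting that $d\le2n$ because $\rho\le n$. Together with the edges at input columns, this gives $|\mathcal E|\le2nd+\rho$.

Since $1\le r\le\rho\le n$, we have $d\le2\sqrt\rho+1$. Proposition 1 now gives

$$\kappa\le3n+r+\rho+2nd\le7n+4n\sqrt\rho .\qquad∎$$

## V. Conclusion

The binary rank-one parameterizations of Liu and Morse retain Lin's bound of $2n-1$ on the size of a minimal structurally controllable system. No linear bound holds once self-loop weights may be shared, even in pairs. For $r=o(n^{1/5})$ shared weights on few tied states, as in Corollary 2, the worst-case size is asymptotically $(r+1)n$.

Three problems remain open:

1. Determine the exponent of the largest $\kappa$ under the unitary assumption. It lies between $6/5$ and $3/2$.
2. Decide whether Theorem 4 holds for all pairs of the form (1).
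3. Decide whether an arbitrary linear parameterization can require $\Omega(n^2)$ parameters.
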